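# An Õ((m+n)^{3/2}) Algorithm for Repeated Transportation Problems with a Monge Sequence and Polynomially Bounded Integer Costs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider transportation problems which share an $m\times n$ cost matrix and differ in their supplies and demands. Suppose that the matrix has a Monge sequence, and that its entries are integers of absolute value at most $U$. We show that, after polynomial time preprocessing of the matrix, each problem can be solved exactly in expected time $O((m+n)^{3/2}\log^5(m+n)\log U)$. For square matrices with polynomially bounded costs this is $n^{3/2+o(1)}$, whereas Hoffman's greedy algorithm takes $n^2$ steps. For such matrices this answers the question, raised by Alon, Cosares, Hochbaum, and Shamir (1989), of whether repeated solutions are possible in time sublinear in the size of the matrix.

## 1. INTRODUCTION

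Hoffman [12] characterized the orderings of the variables of a transportation problem along which the greedy algorithm is optimal for all supplies and demands. These orderings are called Monge sequences. Alon, Cosares, Hochbaum, and Shamir [3] showed how to find one whenever it exists. Their main application was to a cost matrix which stays fixed while supplies and demands change. Each new problem is then solved by one pass through the $mn$ entries of the sequence.

A new problem, however, is described by only $m+n$ numbers, and it has an optimal solution with fewer than $m+n$ positive variables. The paper [3] ends by asking whether suitable preprocessing allows that solution to be produced in sublinear time, that is, in $o(mn)$ steps. The question has since become more pointed. General flow algorithms now solve every transportation problem with polynomially bounded integer data in almost linear time [6]. On such data, a linear time greedy algorithm no longer has any polynomial advantage.

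In this paper we give an algorithm which does have such an advantage. Let $N=m+n$, and suppose that the cost matrix has a Monge sequence and integer entries of absolute value at most $U$. Preprocessing is deterministic and takes $O(mnN\log^2N\log U)$ time. For square matrices with polynomially bounded costs, this is within logarithmic factors of the time used in [3] to find the sequence. Each subsequent problem is solved in expected time $O(N^{3/2}\log^5N\log U)$. The output is always optimal. Supplies and demands may be arbitrary nonnegative reals, and the costs may contain any pattern of ties.

The saving over $mn$ is polynomial when $U$ is polynomial in $N$ and $\min(m,n)\ge N^{1/2+\varepsilon}$. To our knowledge, no such saving was known for general Monge sequences, even with small integer costs. We do not attain the ideal bound $O(m+n)$. For unrestricted costs we save only a logarithmic factor on square matrices, and we show that a polynomial saving there would also give one for online Boolean vector-matrix-vector multiplication.

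The proof has two parts. Section 4 shows that, at every scale of the costs, about $\sqrt N$ fixed lists of columns suffice to search any row for an early available entry. When there are ties, this search can miss the earliest entry. Section 5 shows that the misses become harmless after a test of each row and column, provided that the tests are made in the right order.

## 2. PRELIMINARIES AND BACKGROUND

Let $C=(c_{ij})$ be an $m\times n$ integer matrix with $|c_{ij}|\le U$, where $U\ge2$. Given nonnegative supplies $a_i$ and demands $b_j$ with equal sums, we wish to minimize $\sum c_{ij}x_{ij}$ subject to

$$\sum_j x_{ij}=a_i,\qquad \sum_i x_{ij}=b_j,\qquad x_{ij}\ge0 .$$

A solution is reported by listing its positive variables. Arithmetic operations, comparisons, memory accesses, and random choices of an index each count as one step.

Fix an ordering of the entries, and call the position $\tau(i,j)$ of $(i,j)$ its *time*. The ordering is a *Monge sequence* if

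$$\tau(i,j)\le\tau(i,s)\ \text{ and }\ \tau(i,j)\le\tau(r,j)\quad\Longrightarrow\quad c_{ij}+c_{rs}\le c_{is}+c_{rj}.\tag{M}$$

The inequality is an identity when $r=i$ or $s=j$. Condition (M) is invariant under transposition, so everything we prove for rows holds also for columns. We assume that a Monge sequence is given. If it is not, the algorithm of [3] finds one in $O(m^2n\log n)$ time for $m\le n$, which is within our preprocessing bound.

Rows and columns are both called *lines*. Our algorithm deletes lines one at a time. A line is *live* until it is deleted, even if its supply or demand is zero. An entry is live if both its lines are. A live entry $(r,j)$ is *safe* if

$$c_{rj}+c_{us}\le c_{rs}+c_{uj}\tag{1}$$

for every live row $u$ and every live column $s$. To *execute* $(r,j)$, set $x_{rj}=\min(a_r,b_j)$ and subtract this amount from $a_r$ and $b_j$. Then delete row $r$ if $a_r=0$, and column $j$ otherwise. The following is Hoffman's exchange argument.

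**LEMMA 2.1.** *Executing safe entries, until no live row or no live column remains, gives an optimal solution.*

*Proof.* Let $(r,j)$ be safe. Among the optimal solutions of the residual problem on the live lines, take one with $x_{rj}$ largest. If $x_{rj}<\min(a_r,b_j)$, then $x_{rs}>0$ and $x_{uj}>0$ for some $s\ne j$ and $u\ne r$. Move a small amount from these two variables to $x_{rj}$ and $x_{us}$. By (1) the cost does not increase, a contradiction. Thus some optimal solution agrees with the execution, and we may continue by induction. Residual supplies and demands have equal sums, so they all vanish at the end. ∎

If (1) holds for all $r<u$ and $j<s$, the northwest corner rule solves the problem in $O(m+n)$ steps. A general Monge sequence may order every row and every column differently, so that rule does not apply. Monge sequences have been extended to problems with forbidden arcs [7, 14] and to general networks [2]; see [5] for a survey. Those extensions concern the existence and construction of the sequences.

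We borrow two techniques. The first is the nearest-neighbor chain of hierarchical clustering. Eppstein, Goodrich, and Mamano [9] applied it to stable matching with symmetric preferences (see also [8]), and Mamano et al. [13] developed a version with relaxed queries. It reduces a greedy matching to a linear number of searches for the first available partner. The second is greedy set covering, which we use in Lemma 4.1. What is needed in addition is a fast search which depends on nothing but (M).

Subquadratic matrix-vector multiplication is known for Boolean matrices of bounded VC-dimension [4]; see [1] for its limits. That hypothesis fails for initial segments of Monge sequences, as Observation 3.3 below shows.

## 3. OBSERVATIONS

Fix a row $\rho$, called the *reference*. For every row $r$ put

$$d_r(s)=c_{rs}-c_{\rho s},\qquad E_r=\{s:\tau(r,s)<\tau(\rho,s)\}.$$

The first observation is the two-row fact which underlies the precedence vectors of [3].

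**OBSERVATION 3.1.** *If $s\in E_r$, and $v$ is any column with $d_r(v)<d_r(s)$, then $\tau(r,v)<\tau(r,s)$.*

*Proof.* Otherwise $(r,s)$ is no later than $(r,v)$ and $(\rho,s)$. Then (M) gives $c_{rs}+c_{\rho v}\le c_{rv}+c_{\rho s}$, that is, $d_r(s)\le d_r(v)$. ∎

The second observation lets one row use a list of columns prepared for another.

**OBSERVATION 3.2.** *If $\tau(i,j)\le\tau(r,j)$ and $\tau(i,j)\le\tau(i,v)$, then*
$$d_r(v)-d_r(j)\le d_i(v)-d_i(j).$$

*Proof.* By (M), $c_{rv}-c_{rj}\le c_{iv}-c_{ij}$. Subtract $c_{\rho v}-c_{\rho j}$ from both sides. ∎

The third observation explains two features of our result: the size of the costs enters the bound, and the output need not be the greedy solution of the given sequence. In *online vector-matrix-vector multiplication*, one preprocesses an $n\times n$ Boolean matrix $M$. One must then decide, for given nonempty sets $I$ of rows and $J$ of columns, whether $M$ has a 1 in $I\times J$. Answering in $O(n^{2-\varepsilon})$ time after polynomial preprocessing would refute the OMv conjecture of Henzinger et al. [11]. Larsen and Williams [10] obtained a subpolynomial saving.

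**OBSERVATION 3.3.** *Online vector-matrix-vector multiplication reduces, with $O(n)$ extra steps per query, to each of the following tasks:*

*(a) finding an optimal solution for a fixed $n\times n$ matrix which has a Monge sequence and integer costs of absolute value less than $2^n$;*

*(b) finding the greedy solution along a fixed Monge sequence of the zero matrix.*

*Proof.* Put $a_i=|J|$ on $I$ and $b_j=|I|$ on $J$, and zero elsewhere. Every feasible solution is supported on $I\times J$, and the solution equal to 1 on all of $I\times J$ is feasible.

For (a), let $c_{ij}=-2^{(i+j)\bmod n}$ if $M_{ij}=1$, and $c_{ij}=0$ otherwise. Order the entries by nondecreasing cost. The nonzero costs in a line are negatives of distinct powers of two. Hence, if $(i,j)$ strictly precedes $(i,s)$ and $(r,j)$, both of these cost at least $c_{ij}/2$. Since $c_{rs}\le0$, (M) follows. The optimal cost is negative exactly when $I\times J$ contains a 1 of $M$.

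For (b), every ordering is a Monge sequence. List the 1's of $M$ first. The greedy solution uses one of them exactly when $I\times J$ contains one. ∎

## 4. SEARCHING A ROW

Throughout this section the reference $\rho$ is fixed. Let $K$ be the least integer with $2^K>2U$. For $0\le k\le K$ and an integer $h$, define the *window*

$$S(r,k,h)=\{s\in E_r:\ h2^k\le d_r(s)<(h+1)2^k\}.$$

We call $k$ its *level*. At each level the windows of row $r$ partition $E_r$. At level $K$ only $h=-1$ and $h=0$ occur. At level 0 the function $d_r$ is constant on each window.

**LEMMA 4.1.** *For each level $k$ one can construct, in $O(mn\log^2N)$ time, $O(\sqrt N\log^2N)$ pairwise disjoint lists of columns with the following properties.*

*(i) Each list $Q$ is contained in a level-$k$ window of some row $i(Q)$, and is sorted by increasing $\tau(i(Q),\cdot)$.*

*(ii) Put $p(s)=\tau(i(Q),s)$ for $s\in Q$, and $p(s)=\infty$ if $s$ is in no list. Then every window $S(r,k,h)$ contains only $O(\sqrt N\log N)$ columns $s$ with $\tau(r,s)<p(s)$.*

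*Proof.* Let $\beta=\lceil\sqrt n\rceil$. Initially all entries $(r,s)$ with $s\in E_r$ are *pending*. We perform one round for each of $D=2^{\lceil\log_2m\rceil},\dots,4,2,1$. At the start of round $D$, every column will have at most $D$ pending entries. A round has three steps.

1. In each level-$k$ window, divide the pending entries into *chunks* of exactly $\beta$ entries. The fewer than $\beta$ entries left over are *discarded*, and cease to be pending. There are at most $nD/\beta$ chunks.

2. Call a column *heavy* if it still has more than $\lfloor D/2\rfloor$ pending entries. A chunk *serves* a heavy column if it contains one of that column's $\lfloor D/2\rfloor+1$ earliest pending entries. Select chunks greedily, each serving as many unserved heavy columns as possible, until all heavy columns are served.

3. An entry ceases to be pending if it equals, or is later than, an entry of a selected chunk in the same column.

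After step 3 every column has at most $\lfloor D/2\rfloor$ pending entries. This is what the next round requires, and it shows that nothing is pending after the last round.

A chunk lies in a single row, so each heavy column is served by more than $D/2$ distinct chunks. These form a fraction at least $\beta/(2n)$ of all chunks. By averaging, each greedy choice serves at least that fraction of the remaining heavy columns. A round therefore selects $O(\sqrt n\log N)$ chunks. With a priority queue it takes $O(mn\log N)$ time.

Now consider each column which meets a selected chunk, from any round. Assign it to the selected chunk whose entry in that column is earliest. The columns assigned to one chunk form a list, and the row of the chunk is its row $i(Q)$. The lists are disjoint, their number is as claimed, and after sorting they satisfy (i).

Finally, if $s\in E_r$ and $\tau(r,s)<p(s)$, then $(r,s)$ was never removed by step 3. It must have been discarded. Each window discards fewer than $\beta$ entries in each of $O(\log N)$ rounds, which proves (ii). ∎

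Let $S=S(r,k,h)$. The columns counted in (ii) are the *exceptions* of $S$. Every other column of $S$ lies in a level-$k$ list. For each list $Q$ containing a nonexceptional column of $S$, let $j$ be the first such column in $Q$. The part of $Q$ from $j$ to its end is a *tail* of $S$.

The exceptions and tails together cover $S$. A tail may also contain columns outside $S$, even outside $E_r$, but their values cannot be much too large.

**LEMMA 4.2.** *If $v$ is an exception of $S(r,k,h)$ or lies in one of its tails, then $d_r(v)\le(h+2)2^k-2$.*

*Proof.* A column of the window has $d_r$ at most $(h+1)2^k-1$, which settles the case of an exception. Suppose that $v$ lies in the tail of $Q$ starting at $j$, and let $i=i(Q)$. Since $j$ is not an exception, $\tau(i,j)=p(j)\le\tau(r,j)$. Also $\tau(i,j)\le\tau(i,v)$, and $j$ and $v$ lie in one level-$k$ window of row $i$. By Observation 3.2,
$$d_r(v)\le d_r(j)+d_i(v)-d_i(j)\le\big((h+1)2^k-1\big)+\big(2^k-1\big).\qquad∎$$

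The *table* of $\rho$ stores the lists of all levels. For every nonempty window it also stores the exceptions and the starting points of the tails. These are distinct columns of the window, so the table occupies $O(mnK)$ space.

Let $X$ be a set of columns which is subject to deletions. For each list, keep the positions of the members of $X$ in a balanced search tree. Building these trees and performing all deletions takes $O(NK\log^2N)$ time.

The *probe* of a window consists of its exceptions which are in $X$, together with the first member of $X$, if any, in each of its tails. It can be computed in $O(\sqrt N\log^3N)$ time. If the probe is empty, the window is disjoint from $X$.

**THE SEARCH** (of row $r$ in $X$).

1. Probe $S(r,K,-1)$ and $S(r,K,0)$. If both probes are empty, return nothing. Otherwise let $h$ be the smaller index with a nonempty probe, and let $P$ be that probe.

2. For $k=K-1,\dots,0$, probe the four windows $S(r,k,2h),\dots,S(r,k,2h+3)$. If all four probes are empty, go to step 3. Otherwise replace $h$ by the smallest of these indices with a nonempty probe, and $P$ by that probe.

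3. Return the column $v\in P$ with the smallest $\tau(r,v)$.

**PROPOSITION 4.3.** *The search takes $O(K\sqrt N\log^3N)$ time. If $X\cap E_r$ is nonempty, it returns a column $v\in X$, and every $s\in X\cap E_r$ satisfies one of the following:*

*(a) $\tau(r,v)\le\tau(r,s)$;*

*(b) some $\tilde s\in X$ precedes $s$ in a level-0 list, and, with $p$ taken at level 0,*
$$p(\tilde s)<p(s)\le\tau(r,s),\qquad d_r(\tilde s)\le d_r(s),\qquad \tau(r,v)\le\tau(r,\tilde s).$$

*Proof.* There are $O(K)$ probes, which gives the time bound. If nothing is returned, both windows of level $K$ miss $X$, so $X\cap E_r$ is empty.

Whenever $P$ is the probe of $S(r,k,h)$, we have

$$d_r(s)\ge h2^k\ \ (s\in X\cap E_r),\qquad d_r(w)\le(h+2)2^k-2\ \ (w\in P).\tag{2}$$

The second inequality is Lemma 4.2. The first follows by induction, since a window is passed over only when its probe is empty.

Suppose that the four probes at the next level, $k-1$, are all empty. Then every $s\in X\cap E_r$ has $d_r(s)\ge(2h+4)2^{k-1}>d_r(v)$. Observation 3.1 gives (a).

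Otherwise the search ends with a probe of level 0, and (2) says that $d_r(w)\le h\le d_r(s)$ for all $w\in P$. If $d_r(s)>h$, Observation 3.1 again gives (a). If $s\in P$, then (a) holds by the choice of $v$.

In the remaining case $s$ is a nonexceptional column of $S(r,0,h)$, so $p(s)\le\tau(r,s)$. It lies in a tail whose first member of $X$ is some earlier column $\tilde s$. Since $\tilde s\in P$, we obtain (b). ∎

The preprocessing consists of building the table of every row $\rho$, and the transposed table of every column. It takes $O(mnNK\log^2N)$ time and $O(mnNK)$ space.

## 5. THE ALGORITHM

We now solve a problem with given supplies and demands. Two difficulties remain. The search gives no guarantee for entries which come after the entry of the reference in their column. It may also overlook a column $s$ in favor of $\tilde s$, as in case (b). We handle both by advancing through the sequence with a time bound below which the answers can be trusted.

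The algorithm works in *stages*. Put $g=\lceil\log_{4/3}(4N)\rceil$. At the start of a stage each live column $s$ receives a reference row $\rho(s)$, and each live row receives a reference column. At most $g$ rows and $g$ columns are used as references. They are chosen as described later, and they remain references throughout the stage, even if they are deleted. The live columns with a common reference form a *class*, and likewise for rows.

Two times are attached to a live column $s$. Its *deadline* is $f(s)=\tau(\rho(s),s)$. Its *list time* is the value $p(s)$ at level 0 of the table of $\rho(s)$. Deadlines and list times of rows are defined by transposition.

To *query* a live row, search it in each class of columns, using the table of that class's reference. The *answer* is the earliest of the entries found, and it is always live. If nothing is found, we say that the answer has time $\infty$. Columns are queried in the same way. A query takes $O(K\sqrt N\log^4N)$ time.

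Call a live row $r$ *$t$-clear* if (1) holds for every live row $u$, every live column $s$, and every column $j$, live or not, such that
$$\tau(r,j)\le t\quad\text{and}\quad\tau(r,j)\le\tau(u,j).$$
Symmetrically, a live column $j$ is *$t$-clear* if (1) holds for every live row $u$, every live column $s$, and every row $r$, live or not, such that
$$\tau(r,j)\le t\quad\text{and}\quad\tau(r,j)\le\tau(r,s).$$
These are the inequalities which (M) would give if the line had no live entry before time $t$. A $t$-clear line stays $t$-clear when other lines are deleted, and it is $t'$-clear for every $t'\le t$.

Call $t$ a *horizon* if every live line $\ell$ satisfies both of the following:

- $f(\ell)\ge t$;
- if $p(\ell)<t$, then $\ell$ is $p(\ell)$-clear.

A horizon remains a horizon for the rest of the stage, and every smaller time is also a horizon.

**LEMMA 5.1.** *Let $t$ be a horizon, and suppose that a query of a live line $\ell$ has just given an answer of time at least $t$. Then:*

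*(a) $\ell$ is $t$-clear;*

*(b) a live entry of $\ell$ with time $t$ is safe, provided that its other line is $t$-clear.*

*Proof.* By symmetry let $\ell$ be row $r$. We claim that for every live column $s$ there is a live column $\tilde s$ with $\tau(r,\tilde s)\ge t$ and

$$c_{r\tilde s}-c_{u\tilde s}\le c_{rs}-c_{us}\qquad\text{for every live row }u.\tag{3}$$

If $\tau(r,s)\ge t$, take $\tilde s=s$. Otherwise $\tau(r,s)<t\le f(s)$, so $s\in E_r$ for the reference $\rho(s)$. The search in the class of $s$ returned a column $v$ with $\tau(r,v)\ge t>\tau(r,s)$. Hence case (b) of Proposition 4.3 holds. It supplies a live column $\tilde s$ of the same class with $\tau(r,\tilde s)\ge t$ and $p(\tilde s)<p(s)<t$.

Since $t$ is a horizon, $\tilde s$ is $p(\tilde s)$-clear. Let $i$ be the row of the list containing $\tilde s$ and $s$. Then $\tau(i,\tilde s)=p(\tilde s)<\tau(i,s)$, so for every live row $u$,
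$$c_{i\tilde s}+c_{us}\le c_{is}+c_{u\tilde s}.$$
The list has level 0, so $d_i(\tilde s)=d_i(s)$, and this inequality reads $d_u(s)\le d_u(\tilde s)$. Proposition 4.3 also gives $d_r(\tilde s)\le d_r(s)$. Therefore $d_r(\tilde s)-d_u(\tilde s)\le d_r(s)-d_u(s)$, which is (3). This proves the claim.

Now let $u$ and $s$ be live, and let $\tau(r,j)\le t$, so that $\tau(r,j)\le\tau(r,\tilde s)$. By (3), inequality (1) will follow from

$$c_{rj}-c_{uj}\le c_{r\tilde s}-c_{u\tilde s}.\tag{4}$$

For (a) we may assume $\tau(r,j)\le\tau(u,j)$, and then (4) is an instance of (M). For (b), (4) holds because column $j$ is $t$-clear and $u$ and $\tilde s$ are live. ∎

The next procedure is a nearest-neighbor chain. With exact queries such a chain can return only to the line it has just left. Here it may return to an older line, and Lemma 5.1(b) shows that this too produces a safe entry. The procedure keeps a stack of pairs $(\ell,e)$, where $e$ is an entry of the line $\ell$. We call $\ell$ the *owner* of the pair.

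**THE DESCENT** (from a live entry $e_0$ whose time is a horizon).

Initialization:

1. Query the row $\ell$ of $e_0$. Let $e$ be the earlier of $e_0$ and the answer. Start the stack with $(\ell,e)$.

The iterative step, repeated until the stack is empty:

2. Let $(\ell,e)$ be the top pair. If $e$ is not live, pop the pair. Otherwise query the other line $\ell'$ of $e$, and let $e'$ be the answer.

   (a) If $\tau(e')\ge\tau(e)$, execute $e$.

   (b) If $\tau(e')<\tau(e)$, and the line of $e'$ other than $\ell'$ owns a pair on the stack, execute $e'$.

   (c) Otherwise push $(\ell',e')$.

**LEMMA 5.2.** *A descent executes at least one entry, and only safe entries. If it executes $z$ entries, it makes $O(z)$ queries and stack operations.*

*Proof.* The times of the entries decrease strictly from the bottom of the stack to the top. They are at most $\tau(e_0)$, so they are all horizons. By Lemma 5.1(a), the owner of a pair $(\ell,e)$ is $\tau(e)$-clear when the pair is pushed. It remains so while it is live.

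In case (a), Lemma 5.1(b) applied to $\ell'$ with $t=\tau(e)$ shows that $e$ is safe. In case (b), the other line of $e'$ is live and owns a pair of time at least $\tau(e)>\tau(e')$. It is therefore $\tau(e')$-clear. Lemma 5.1(b) applied to $\ell'$ with $t=\tau(e')$ shows that $e'$ is safe.

View lines as vertices and entries as edges. The entries on the stack form a path whose vertices are the owners, followed by the other line of the top entry. Because of case (b), this path is simple. Thus a line lies in at most two stack entries when it is deleted. Entries are live when pushed, and are popped only after one of their lines is deleted. Every query in step 2 is followed by an execution or a push, and the stack never holds more than $N$ pairs. Hence the descent terminates, at most $2z$ pairs are pushed, and there are at most $3z+1$ queries. The initial pair is eventually popped, so $z\ge1$. ∎

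It remains to choose the references and to advance the horizon.

**A STAGE.**

Initialization:

1. Let $A$ and $B$ be the current sets of live rows and live columns. These two sets stay fixed during the stage. Draw $g$ rows from $A$ and $g$ columns from $B$, uniformly and independently. The reference of a live column is the drawn row which is latest in that column. The reference of a live row is the drawn column which is latest in that row. Build the search trees of all classes.

2. For each live line $\ell$, create a *deadline event* at time $f(\ell)$. If $p(\ell)$ is finite, create also a *list event* at time $p(\ell)$. Sort the events by time, breaking ties arbitrarily.

The iterative step:

3. Take the next event, say of line $\ell$ at time $t$. Repeat the following as long as $\ell$ is live.

   *List event.* Query $\ell$. If the answer has time at least $t$, pass to the next event. Otherwise descend from the answer.

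   *Deadline event.* Draw a new batch of $g$ random lines, from $A$ if $\ell$ is a column and from $B$ if it is a row. If one of them meets $\ell$ in a live entry of time at most $t$, descend from that entry. Otherwise *abandon* the stage.

4. After every descent, check whether at least a quarter of $A$, or at least a quarter of $B$, has been deleted. If so, stop: the stage is *complete*.

Stages are repeated until no live row or no live column remains. Executions made in an abandoned stage are kept.

**LEMMA 5.3.** *A stage executes only safe entries and takes $O(KN^{3/2}\log^4N)$ time. Whatever has happened before it, it is completed with probability at least $1/2$.*

*Proof.* When a deadline event is finished, its line has been deleted. When a list event at a horizon $t$ is finished, its line has been deleted or is $t$-clear, by Lemma 5.1(a). By induction over the events, the time of the current event is therefore always a horizon. So every descent meets its precondition, and only safe entries are executed. The events cannot run out, since finishing all the deadline events would delete every line, and step 4 would have intervened.

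Each descent deletes a line. By Lemma 5.2, the descents make $O(N)$ queries in total. Outside the descents, every query either finishes an event or is followed by a descent. Every batch, except possibly the last, is followed by a descent. Hence there are $O(N)$ queries and at most $N$ batches. The time for the queries dominates the other work.

Call the reference of a column $s$ *good* if at least half of the rows $u\in A$ satisfy $\tau(u,s)\le f(s)$. Define good references of rows in the same way. A single draw gives a good reference for a given line with probability at least $1/2$. So the probability that some reference is not good is at most $N2^{-g}\le1/4$.

Suppose that all references are good, and consider a batch drawn for a column $s$ at time $t=f(s)$. Less than a quarter of $A$ has been deleted. Hence at least a quarter of the rows of $A$ are live and meet $s$ at time at most $t$. Conditional on everything before it, the batch fails with probability at most $(3/4)^g\le1/(4N)$. The same holds for rows. In all, the stage is abandoned with probability at most $1/4+1/4$. ∎

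A completed stage multiplies the number of live entries by at most $3/4$. There are thus $O(\log N)$ completed stages, and $O(\log N)$ stages in expectation. By Lemma 2.1 the resulting solution is optimal. Since $K=O(\log U)$, we obtain our main result.

**THEOREM 5.4.** *Let $C$ be an $m\times n$ matrix which has a Monge sequence, and whose entries are integers of absolute value at most $U$, where $U\ge2$. Put $N=m+n$. The matrix can be preprocessed deterministically, in $O(mnN\log^2N\log U)$ time and $O(mnN\log U)$ space, so that the following holds. For any nonnegative supplies and demands with equal sums, an optimal solution with at most $N-1$ positive variables is found in expected time*
$$O\big(N^{3/2}\log^5N\,\log U\big).$$
*The solution is optimal for every outcome of the random choices.*

**NOTE.** The tables contain no random choices and are never modified. The bound therefore holds for each problem separately, even if its supplies and demands are chosen after the earlier solutions have been seen.

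## 6. CONCLUDING REMARKS AND OPEN PROBLEMS

For $n\times n$ integer matrices, Theorem 5.4 gives a polynomial saving over the greedy algorithm whenever $\log U\le n^{1/2-\varepsilon}$. By Observation 3.3, the problem contains general vector-matrix-vector multiplication once $\log_2U$ reaches $n$.

For arbitrary real costs, table lookup gives a small saving. Divide the rows, and the columns, into blocks of $\lceil\log_2N\rceil$ lines. For each line and each subset of each block crossing it, store the earliest entry of the line in that subset. This takes polynomial time. The earliest live entry of a line can then be found exactly in $O(N/\log N)$ steps. With exact queries, the conclusions of Lemma 5.1 hold for every $t$, by taking $\tilde s=s$. Repeated descents therefore solve each problem deterministically in $O(N^2/\log N)$ time, which is $o(mn)$ for square matrices.

Three questions remain open.

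(1) Can the exponent $3/2$ be lowered to $1+o(1)$ for polynomially bounded costs? It arises only from the balance between the number of lists and the number of exceptions in Lemma 4.1. Section 5 makes just $O(N\log N)$ queries in expectation.

(2) Is there a comparable saving for very unbalanced matrices? Our bound does not improve on $mn$ when $m\le\sqrt n$. A natural target for $m\le n$ is $n\sqrt m$, up to logarithmic factors.

(3) Can the space be reduced to nearly $mn$? We store a table for every possible reference, although a single problem uses only $O(\log^2N)$ of them in expectation.
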